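\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\errc}{\rho_C}
\newcommand{\errs}{\rho_S}

\title{PINE Revisited: A Short Proof of Norm-Bound Verification\\ for Secret-Shared Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In two-server aggregation, the servers must check that a client's secret-shared vector is short without learning it. The PINE theorem of Rothblum, Omri, Chen and Talwar says that a Euclidean norm bound in dimension $d$ can be checked exactly, in statistical zero knowledge, with about $\sqrt d$ extra field elements. Its proof rests on an anti-concentration bound for a random dot product $Y$ modulo the field size $q$, derived from the Berry--Esseen theorem and a union bound over multiples of $q$. We give a short, self-contained proof of the theorem, in which this bound follows from Markov's inequality for $(1+2\cos\theta Y)^2$. We also correct the field-size hypothesis: the constant $1/4000$ in the original statement is too small, the original proof invokes $81$, and we need $64$.
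\end{abstract}

\section{Introduction}

Systems such as Prio \cite{CB17} add up vectors held by many clients. Each client splits its vector into two additive shares over a finite field and gives one share to each of two servers. A single very long vector could ruin the sum, so the servers want a proof that $\|X\|^2\le B$. The proof should tell them nothing else about $X$.

Boneh \emph{et al.} \cite{BBCGI19} showed how to verify a quadratic equation in $d$ shared values with $O(\sqrt d)$ field elements. This controls $\|X\|^2$ only modulo the field size $q$. Sharing every bit of every coordinate closes the gap, but multiplies the communication by the bit length.

The PINE protocol of Rothblum, Omri, Chen and Talwar \cite{ROCT23} avoids that cost. It excludes the case $\|X\|^2\ge q$, called \emph{wraparound}, by testing whether the dot product $Y$ of $X$ with a random $\{-1,0,1\}$ vector is small modulo $q$. The hard part of the analysis is to show that a long vector passes with probability at most $1/2$. Their argument compares $Y$ with a Gaussian by the Berry--Esseen theorem, estimates the mass near each multiple of $q$, estimates the tails separately, and balances the errors by a choice of cutoff. We know of no other proof of their theorem.

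\subsection{Our Work}

We reprove the main theorem of \cite{ROCT23} without any Gaussian approximation. Theorem~\ref{thm:main} gives its four-message form (Theorem 3.14 there), with the same error bounds and message lengths. The single-message form (Theorem 1.1 there) reads as follows.

\begin{theorem}[Single-message version of Theorem~\ref{thm:main}]
\label{thm:intro}
Let $B\ge0$ be an integer, $\rho\in(0,1)$ and $r=\lceil 32\ln(1/\rho)\rceil$. For every prime $q>\max\{178B,r,4\}$ there is a two-verifier proof system in the common reference string model such that, for every fixed secret-shared $X\in\F^d$:
\begin{enumerate}
\item \textbf{Completeness:} When $\|X\|^2\le B$, the honest prover is rejected with probability at most $\rho$.
\item \textbf{Soundness:} When $\|X\|^2>B$, no prover is accepted with probability above $\rho+4\sqrt d/q$.
\item \textbf{Zero-Knowledge:} The simulation error is at most $\rho$, even if one verifier is malicious.
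\end{enumerate}
Each verifier receives one message from the prover, of $O(\sqrt d\log q+r\log^2q)$ bits.
\end{theorem}

\medskip\noindent{\bf The proof: Overview.}
Suppose that $Y$ lies within $T$ of a multiple of $q$ more than half the time. Then two passing outcomes differ in a single coin toss, so every coordinate of $X$ has size at most $2T$. Now view $Y$ as an angle $\theta Y$, where $\theta\approx 1/(2T)$ is a multiple of $2\pi/q$. All the passing intervals become one short arc around $0$. If $X$ is long, then $\cos\theta Y$ and $\cos2\theta Y$ have mean close to zero, so $(1+2\cos\theta Y)^2$ has mean close to $3$. On the arc this function exceeds $6.9$. Hence the arc has probability below $1/2$, a contradiction.

This argument (Proposition~\ref{prop:sound}) is our main contribution, and it applies to the test of \cite{ROCT23} unchanged. We also make two small changes to the surrounding protocol, using known devices. Each range check uses one bit string instead of two, and one polynomial replaces the flags that mark failed tests. All checks then form a single system of quadratic constraints, so separate linear checks and a composition lemma are no longer needed. From the literature we use only Hoeffding's inequality and, for running times, fast polynomial arithmetic.

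\medskip\noindent{\bf The field size.}
We depart from the printed statement of \cite[Theorem 3.14]{ROCT23} in its condition on $q$. With $\eta$ the completeness error of one test, that statement asks for $q\ge B\ln(2/\eta)/4000$, whereas its proof invokes $q\ge\max\{81B\ln(2/\eta),1000,3r\}$. Under the first condition the statement is false, as we show in Section~\ref{sec:field}. We assume $q>\max\{64B\ln(2/\eta),r,4\}$, which is weaker than the second.

\medskip\noindent{\bf Further related work.}
Bounding small-ball probabilities through characteristic functions is the classical method of Esseen \cite{Ess66} and Hal\'asz \cite{Hal77}; see \cite{LMN19} for a version modulo one. Our function is a multiple of the Fej\'er kernel of degree two, and our observation is that its two frequencies already give the constant that PINE needs. The bound on single coordinates is the easy case in \cite{ROCT23} and is standard in lattice-based proofs \cite{BL17}. That literature also has modular Johnson--Lindenstrauss lemmas for the same random vectors \cite{GHL22,BS23}, which treat many projections jointly and rely on Gaussian approximation. Hiding a set of indices among the roots of a polynomial is an idea we take from proofs of partial knowledge \cite{ACF21}.

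\section{Model, Definitions and Preliminaries}

Throughout, $q$ is prime, $B\ge0$ is an integer, $[n]=\{1,\dots,n\}$, and $\log$ has base $2$. For an integer $y$, let $|y|_q$ be its distance to the nearest multiple of $q$. This satisfies the triangle inequality. We read $X\in\F^d$ as an integer vector with $|X_j|\le q/2$, so that $|X_j|=|X_j|_q$, and compute $\|X\|^2=\sum_jX_j^2$ over the integers. We write $\Bin(x;r,p)$ for the probability of at least $x$ successes in $r$ independent trials with success probability $p$.

\medskip\noindent{\bf Hoeffding's inequality \cite{Hoe63}.}
Let $W$ be a sum of independent variables, the $j$-th lying in an interval of length $c_j$. For $s>0$, each of $\Pr[W-\E W\ge s]$ and $\Pr[W-\E W\le-s]$ is at most $\exp(-2s^2/\sum_jc_j^2)$.

\medskip\noindent{\bf Costs.}
As in \cite{ROCT23}, a field element counts as $\log q$ bits and time is measured in field operations. A polynomial of degree $O(n)$ can be interpolated, evaluated at $O(n)$ points, or built from its roots in $\tilde O(n)$ operations \cite[Chapter 10]{GG13}.

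\subsection{Distributed Verification Protocols}

We use the model of \cite{BBCGI19,ROCT23}. A prover talks over private channels to two verifiers, who can toss common coins that the prover does not see. A \emph{shared value} is an element of $\F$ that the prover knows and that is the sum of two shares, one held by each verifier. The coordinates of the input $X$ are shared values. The prover \emph{shares} a new value by sending a uniformly random such pair; each share alone is uniform and independent of the value. An affine function of shared values with public coefficients is again a shared value, with no communication. The verifiers \emph{open} a value by exchanging their shares of it.

\begin{definition}
A protocol for a claim about shared values has:
\begin{itemize}
\item \textbf{Completeness error $\gamma$} if the honest prover, on a true claim, is rejected with probability at most $\gamma$.
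\item \textbf{Soundness error $\gamma$} if every prover, on a false claim, is accepted with probability at most $\gamma$.
\item \textbf{Simulation error $\gamma$} if, for every true claim and every sharing of the input, an efficient algorithm given the public data and one verifier's input shares samples that verifier's view of an honest execution to within statistical distance $\gamma$.
\end{itemize}
It is \emph{public-coin} if the verifiers send the prover only random coins, and otherwise communicate only by one simultaneous exchange at the end.
\end{definition}

\section{Norm Verification}

Section~\ref{sec:range} expresses membership in an interval through bits. Section~\ref{sec:wrap} analyzes the wraparound test and contains the new argument. Section~\ref{sec:quad} proves what we need about quadratic constraints, and Section~\ref{sec:together} assembles the protocol.

\subsection{Range Checks}
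\label{sec:range}

It is a standard device to choose weights whose subset sums fill an interval exactly; see, e.g., \cite{LAN02}. For an integer $M\ge1$, put $\ell=\ell(M)=\lceil\log(M+1)\rceil$ and
\[
R_M(v)=\sum_{j=1}^{\ell-1}2^{j-1}v_j+(M+1-2^{\ell-1})\,v_\ell .
\]
Put also $\ell(0)=0$ and $R_0=0$.

\begin{lemma}
\label{lem:range}
$R_M$ maps $\{0,1\}^{\ell(M)}$ onto $\{0,\dots,M\}$, and $2^{\ell(M)}\le\max\{2M,1\}$.
\end{lemma}

\begin{proof}
For $M\ge1$ we have $2^{\ell-1}\le M<2^\ell$. The choices $v_\ell=0$ and $v_\ell=1$ give the first and the last $2^{\ell-1}$ elements of $\{0,\dots,M\}$, by binary expansion. These cover the set.
\end{proof}

\subsection{Detecting Wraparound}
\label{sec:wrap}

One test draws independent uniform $U,U'\in\{0,1\}^d$ and computes $Y=\sum_j(U_j-U'_j)X_j$. It \emph{passes} if $|Y|_q\le T$. Each $U_j-U'_j$ equals $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, so this is the test of \cite{ROCT23}.

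\begin{lemma}
\label{lem:wrap}
Let $\eta\in(0,1]$, $\tau\in(\frac12,1]$, $q>64B\ln(2/\eta)$ and $T=\lfloor\sqrt{B\ln(2/\eta)}\rfloor$. Run $r$ independent tests.
\begin{enumerate}
\item \textbf{Completeness:} When $\|X\|^2\le B$, fewer than $\tau r$ tests pass with probability at most
\[
\errc=1-\Bin(\tau r;r,1-\eta).
\]
Here $\errc\le r\eta$, and $\errc\le\exp(-2(1-\eta-\tau)^2r)$ if $\tau<1-\eta$.
\item \textbf{Soundness:} When $\|X\|^2\ge q$, at least $\tau r$ tests pass with probability at most
\[
\errs=\Bin(\tau r;r,\tfrac12)\le\exp\bigl(-2(\tau-\tfrac12)^2r\bigr).
\]
\end{enumerate}
\end{lemma}

We first treat a single test.

\begin{proposition}[Completeness]
\label{prop:comp}
If $\|X\|^2\le B$ and $T=\lfloor\sqrt{B\ln(2/\eta)}\rfloor$, then $\Pr[|Y|_q>T]\le\eta$.
\end{proposition}

\begin{proof}
We may assume $X\ne0$. Hoeffding's inequality for the $2d$ terms $U_jX_j$ and $-U'_jX_j$ gives $\Pr[|Y|\ge T+1]\le2\exp(-(T+1)^2/B)\le\eta$.
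\end{proof}

\begin{proposition}[Soundness]
\label{prop:sound}
If $T\ge0$, $q\ge64T$ and $\|X\|>8T$, then $\Pr[|Y|_q\le T]\le\frac12$.
\end{proposition}

\begin{proof}
Suppose that the probability exceeds $\frac12$. Flipping the bit $U_j$ splits the outcomes into pairs, so both members of some pair pass. Their values of $Y$ differ by $X_j$. Hence $|X_j|\le2T$ for every $j$. In particular $T>0$, since $X\neq0$.

As $2\pi T/q<0.1$, some integer multiple $\theta$ of $2\pi/q$ satisfies $0.5\le\theta T\le0.6$. Let $\omega\in\{\theta,2\theta\}$. Then $|\omega X_j/2|\le1.2<\pi/2$ and $\omega\|X\|\ge4$. For $|u|<\pi/2$ we have $\cos^2u\le e^{-u^2}$ (integrate $\tan u\ge u$ on $[0,\pi/2)$). So, by symmetry and independence,
\[
\E\cos\omega Y=\E e^{\mathrm{i}\omega Y}=\prod_j\frac{1+\cos\omega X_j}{2}=\prod_j\cos^2\frac{\omega X_j}{2}\le e^{-\omega^2\|X\|^2/4}\le e^{-4}.
\]
It follows that
\[
\E\bigl[(1+2\cos\theta Y)^2\bigr]=3+4\,\E\cos\theta Y+2\,\E\cos2\theta Y\le3+6e^{-4}<3.2 .
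\]
When the test passes, $\cos\theta Y=\cos(\theta|Y|_q)\ge1-0.6^2/2=0.82$, and so $(1+2\cos\theta Y)^2\ge2.64^2>6.9$. By Markov's inequality the test passes with probability at most $3.2/6.9<\frac12$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wrap}]
In the first case each test passes with probability at least $1-\eta$, by Proposition~\ref{prop:comp}. In the second, $\|X\|^2\ge q>64T^2\ge64T$ because $T$ is an integer, so each test passes with probability at most $\frac12$, by Proposition~\ref{prop:sound}. This gives $\errc$ and $\errs$. Their estimates are the union bound and Hoeffding's inequality.
\end{proof}

\subsection{Verifying Quadratic Constraints}
\label{sec:quad}

A \emph{constraint of size $n$} is an equation $\sum_{i=1}^na_ib_i=c$ over $\F$ between shared values. The protocol below is that of Boneh \emph{et al.} \cite{BBCGI19}, building on \cite{CB17}. It is quoted in \cite{ROCT23} for square $n$. We include a proof for every $n$.

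\begin{lemma}
\label{lem:quad}
If $q>2\sqrt n$, a constraint of size $n$ has a public-coin protocol with one message, of fewer than $4\sqrt n+2$ field elements. Its completeness and simulation errors are $0$, and its soundness error is $\varepsilon_n=2\sqrt n/(q-\sqrt n)$. Each party takes time $\tilde O(n)$, and the verifiers exchange $O(\sqrt n)$ field elements.
\end{lemma}

\begin{proof}
Let $h=\lfloor\sqrt n\rfloor$ and $w=\lceil n/h\rceil$. Pad with zeros and write the constraint as $\sum_{i\in[w],s\in[h]}a_{is}b_{is}=c$. The prover picks polynomials $f_i,g_i$ of degree at most $h$ with $f_i(s)=a_{is}$ and $g_i(s)=b_{is}$ for $s\in[h]$, and with independent uniform values at $0$. Let $F=\sum_if_ig_i$. The prover shares all $f_i(0)$ and $g_i(0)$, and $F(s)$ for $s\in\{0,\dots,2h\}\setminus\{1\}$. The verifiers set $F(1)=c-\sum_{s=2}^hF(s)$. By interpolation, every value of $f_i$, $g_i$ and $F$ is now a shared value. The verifiers draw a uniform $\zeta\in\F\setminus[h]$, open the values at $\zeta$, and accept if $F(\zeta)=\sum_if_i(\zeta)g_i(\zeta)$.

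An honest proof of a true constraint is always accepted. Suppose the constraint is false. Whatever was sent, the polynomials $F$ and $\sum_if_ig_i$ defined by the shares have different sums over $[h]$. Both have degree at most $2h$, so they agree at $\zeta$ with probability at most $2h/(q-h)\le\varepsilon_n$.

For the simulation, note that the shares a verifier receives are uniform and independent of the values $f_i(0),g_i(0)$. Since $\zeta\notin[h]$, the Lagrange coefficient of $f_i(0)$ in $f_i(\zeta)$ is nonzero, and likewise for $g_i$. So, given those shares and $\zeta$, the values $f_i(\zeta),g_i(\zeta)$ are independent and uniform. The simulator samples them, sets $F(\zeta)=\sum_if_i(\zeta)g_i(\zeta)$, and subtracts its own shares to obtain the other verifier's message.

The prover's message has $2(h+w)$ elements, and
\[
h+w\le h+\frac{n+h-1}{h}=2\sqrt n+1+\frac{(\sqrt n-h)^2-1}{h}<2\sqrt n+1 .
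\]
Each party handles $2w+1$ polynomials of degree $O(h)$, which gives the other costs.
\end{proof}

\begin{corollary}
\label{cor:quad}
Let $t\ge1$ and $q>2\sqrt n$. A system of $m$ constraints of total size $n$ has a two-message public-coin protocol with completeness and simulation errors $0$ and soundness error $(\varepsilon_n+m/q)^t$. The verifiers send $t$ field elements, and the other costs are $t$ times those of Lemma~\ref{lem:quad}.
\end{corollary}

\begin{proof}
The verifiers send independent uniform $\lambda_1,\dots,\lambda_t\in\F$. For each $k$, multiply the $j$-th constraint by $\lambda_k^{j-1}$, add the results, and apply Lemma~\ref{lem:quad} to the sum with fresh coins. Only soundness needs proof. Let $I_k$ be the indicator that the $k$-th sum is a true constraint. If the system is violated, $I_k=1$ makes $\lambda_k$ a root of a fixed nonzero polynomial of degree below $m$, so $\E I_k\le m/q$. Given the $\lambda_k$ and the prover's reply, the $t$ checks are independent. The acceptance probability is therefore at most $\E\prod_k(\varepsilon_n+I_k)\le(\varepsilon_n+m/q)^t$.
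\end{proof}

\subsection{Putting it Together: The Norm-Bound Protocol}
\label{sec:together}

Figure~\ref{fig:protocol} gives the protocol. The prover may excuse up to $(1-\tau)r$ tests, without revealing which, by making their indices roots of a shared monic polynomial $G$.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.96\textwidth}
\small\medskip
\underline{\textbf{Norm-Bound Protocol}}

\medskip
\textbf{Common inputs:} $d,B,q,r,t,\eta,\tau$. Put $T=\lfloor\sqrt{B\ln(2/\eta)}\rfloor$ and $\kappa=\lfloor(1-\tau)r\rfloor$.

\medskip
\textbf{Secret-shared input:} $X\in\F^d$, claimed to satisfy $\|X\|^2\le B$.

\medskip
\textbf{The Protocol:}
\begin{enumerate}
\item The verifiers send the coins of $r$ tests. The results $Y_1,\dots,Y_r$ modulo $q$ are shared values.
\item Let $K=\{k\in[r]:|Y_k|_q>T\}$. If $|K|>\kappa$, the prover aborts and is rejected. Otherwise it shares:
\begin{itemize}
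\item a bit string $v_0$ with $R_B(v_0)=\|X\|^2$;
\item bit strings $v_1,\dots,v_r$, with $R_{2T}(v_k)\equiv Y_k+T\pmod q$ for $k\notin K$ and $v_k=0$ for $k\in K$;
\item the $\kappa$ lower coefficients of $G(x)=x^{\kappa-|K|}\prod_{k\in K}(x-k)$. The coefficient of $x^\kappa$ is the public constant $1$.
\end{itemize}
\item The parties apply Corollary~\ref{cor:quad} to these constraints over $\F$:
\begin{enumerate}
\item $\sum_jX_j^2=R_B(v_0)$;
\item $G(k)\cdot\bigl(Y_k+T-R_{2T}(v_k)\bigr)=0$ for every $k\in[r]$;
\item $b\cdot b=b$ for every entry $b$ of $v_0,\dots,v_r$.
\end{enumerate}
\end{enumerate}
\smallskip
\end{minipage}}
\caption{Norm-Bound Protocol}
\label{fig:protocol}
\end{figure}

\begin{theorem}
\label{thm:main}
Let $r,t\ge1$ be integers, $\eta\in(0,1]$, $\tau\in(\frac12,1]$ and $q>\max\{64B\ln(2/\eta),r,4\}$. Put $L=\frac{r+2}{2}\log q$ and $N=d+L$, and assume $q>2\sqrt N$. With $\errc,\errs$ as in Lemma~\ref{lem:wrap}, the protocol in Figure~\ref{fig:protocol} satisfies:
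\begin{enumerate}
\item \textbf{Completeness:} The error is at most $\errc$.
\item \textbf{Soundness:} The error is at most
\[
\errs+\left(\frac{2\sqrt N}{q-\sqrt N}+\frac Lq\right)^t .
\]
\item \textbf{Zero-Knowledge:} The simulation error is at most $\errc$.
\end{enumerate}
It is public-coin and has four messages. The first has $2dr$ bits, and the others have at most $L$, $t$ and $t\lceil4\sqrt N+1\rceil$ field elements, in that order. With $\beta=\log(2+B\ln(2/\eta))$, each party takes time $\tilde O(dr+t(d+r\beta))$, and the verifiers exchange $O(t\sqrt{d+r\beta})$ field elements.
\end{theorem}

The soundness bound of \cite{ROCT23} has $q-2\sqrt N$ in place of $q-\sqrt N$, so it too presupposes $q>2\sqrt N$. The costs stated there omit rounding, and treat $t$ as a constant in the last two bounds.

\begin{proof}
\textbf{Costs.} By Lemma~\ref{lem:range}, $2^{\ell(B)+1}\le\max\{4B,2\}\le q$ and $2^{\ell(2T)+1}\le\max\{8T,2\}\le\sqrt q$. So the number of constraints is
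\[
m=\bigl(\ell(B)+1\bigr)+r\bigl(\ell(2T)+1\bigr)\le L,
\]
and also $m=O(r\beta)$. Their total size is $d+m-1<N$. The second message has $\ell(B)+r\ell(2T)+\kappa<m$ elements. Computing the $Y_k$, the $v_k$, $G$ and the $G(k)$, or shares of the terms in (a)--(c), takes time $\tilde O(dr+m)$. Corollary~\ref{cor:quad} gives the remaining costs.

\medskip\noindent\textbf{Completeness.} Let $\|X\|^2\le B$. The prover aborts exactly when fewer than $\tau r$ tests pass, which has probability at most $\errc$. Otherwise the strings $v_k$ exist by Lemma~\ref{lem:range}, and (a)--(c) hold.

\medskip\noindent\textbf{Soundness.} Let $\|X\|^2>B$, and suppose that some second message satisfies (a)--(c). By (c), all the $v_k$ are bit strings. By (a), $\|X\|^2$ is congruent to an integer in $[0,B]$, so $\|X\|^2\ge q$. The monic polynomial $G$ has at most $\kappa$ roots, and $1,\dots,r$ are distinct in $\F$. So (b) gives $Y_k\equiv R_{2T}(v_k)-T\in[-T,T]$ for at least $r-\kappa\ge\tau r$ indices $k$. Lemma~\ref{lem:wrap} now yields
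\begin{equation}
\label{eq:key}
\Pr\bigl[\text{some second message satisfies (a)--(c)}\bigr]\le\errs ,
\end{equation}
over the coins of Step 1. Adding the error of Corollary~\ref{cor:quad} gives the stated bound.

\medskip\noindent\textbf{Zero-knowledge.} The simulator draws the coins of Step 1 and uniform shares for Step 2, and then runs the simulator of Corollary~\ref{cor:quad}. Conditioned on any coins of Step 1 for which the prover does not abort, the constraints hold and this simulation is exact. The other coins have probability at most $\errc$.
\end{proof}

\section{Removing Interaction}

In \cite{ROCT23} the single-message protocol is obtained by the Fiat--Shamir heuristic. For a fixed input, a reference string suffices, because the constraints can be proved one at a time.

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
If $q\le2\sqrt d$, the soundness bound exceeds $1$ and the verifiers may simply accept. Otherwise take $\eta=\frac18$ and $\tau=\frac34$. Then $64\ln(2/\eta)<178$, $\errc\le e^{-r/32}\le\rho$ and $\errs\le e^{-r/8}\le\rho$. Put the coins of Step 1 in the reference string. In Step 3, apply Lemma~\ref{lem:quad} to each constraint separately, and send these proofs together with Step 2.

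One constraint has size $d$ and the others have size $1$, so the message has $O(\sqrt d+m)=O(\sqrt d+r\log q)$ field elements. Completeness, simulation and \eqref{eq:key} hold as before. The proof of a violated constraint is accepted with probability at most $\varepsilon_d\le4\sqrt d/q$, which gives soundness.

A malicious verifier cannot affect the reference string or the prover's message. It can affect the honest verifier's message only through the points $\zeta$, which the honest verifier requires to lie outside $[h]$. The simulation in Lemma~\ref{lem:quad} is exact for any such points, even if they depend on the malicious verifier's shares. The honest verifier's verdict is a function of the two exchanged messages, so it is simulated as well.
\end{proof}

Here $X$ must not depend on the reference string. When the client can choose $X$ afterwards, one applies the distributed Fiat--Shamir transform of \cite{BBCGI19} to Figure~\ref{fig:protocol}, as in \cite[Section 4]{ROCT23}. Like that work, we do not analyze the soundness loss of the transform.

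\section{On the Field Size}
\label{sec:field}

\noindent{\bf The printed condition is insufficient.}
Theorem 3.14 of \cite{ROCT23} is stated for
\[
q\ge\max\Bigl\{\tfrac{1}{4000}B\ln(2/\eta),\ 2600\sqrt{B\ln(2/\eta)},\ 1000dv,\ 3r\Bigr\},
\]
where $v$ is left undefined. Take $d=t=\tau=1$, $r=100$ and $\eta=2e^{-9}$. Let $B$ be a large perfect square, so that $T=3\sqrt B$, and let $q$ be a prime between $4B$ and $8B$. For any constant $v$, the condition holds once $B$ is large enough. Now let $X=\lceil\sqrt q\rceil$. Then
\[
X^2>B,\qquad 0<X^2-q<2\sqrt q+1\le B,\qquad X\le\sqrt{8B}+1\le T .
\]
So $X^2$ lies in $[0,B]$ modulo $q$, and every test passes. The protocol of \cite{ROCT23} accepts this false claim with probability $1$, while its stated soundness error tends to $e^{-50}$. The gap is in the proof of Proposition 3.5 there. The cutoff $u$ is rounded down, here to $0$, and the interval around the origin drops out of the union bound. The parameters used to evaluate the protocol there ($B=2^{30}$, $\ln(2/\eta)<64$, $q\approx2^{64}$ or $2^{128}$) satisfy our condition with a wide margin.

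\medskip\noindent{\bf The constant.}
We chose the $8$ in Proposition~\ref{prop:sound} for easy arithmetic. If $q\ge2600T$, then $\|X\|>5T$ is enough. Indeed, one can then take $0.6\le\theta T\le0.603$, and the same proof ends with the ratio
\[
\frac{3+4e^{-9/4}+2e^{-9}}{(3-0.603^2)^2}<0.493 .
\]
On the other hand $\|X\|=3T$ is not enough. A vector with nine coordinates equal to $T$ passes with probability at least $2^{-18}\bigl(\binom{18}{9}+2\binom{18}{8}\bigr)>0.519$.

\end{document}
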